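# Nonconvexity and Approximation Hardness of Parametric Value Functions in Day-Ahead Power Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a multistage stochastic problem depends on a parameter chosen at the initial stage, Le Franc, Carpentier, Chancelier and De Lara propose to keep the parameter out of the state and to optimize it by gradient steps. Their theory requires affine dynamics. Their test case, the day-ahead commitment of a solar plant with one battery, misses this requirement by a single kink, due to conversion losses. We determine what this kink costs in the worst case. Let $T$ be the horizon, and let $\chi>0$ be the product of the loss rate and the net penalty rate on overproduction. We consider a fixed plant, bounded prices and rates, autoregression coefficients in $[-1,1]$, and data written in unary over a common denominator. Then any commitment can be evaluated in polynomial time to inverse polynomial accuracy, and a convex approximation yields a commitment within $O(\chi T)$ of the optimum. We prove that, unless P = NP, no polynomial-time algorithm improves the exponent of $\chi$ or that of $T$. In particular, the problem is strongly NP-hard for all fixed rates with $\chi>0$. The proof uses rare production spikes to encode an arbitrary graph in the probability distribution of the battery level.

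## 1. Introduction

We study a renewable power plant that announces a production profile one day ahead, and then uses a battery to follow this profile under uncertainty. Le Franc, Carpentier, Chancelier and De Lara [6] cast this problem as a *parametric multistage stochastic optimization problem* (PMSOP), whose parameter is the profile. For convex costs and affine dynamics, they prove that the value $\Phi$ of a PMSOP is convex in the parameter. They also prove that Moreau-Yosida regularization of the costs makes it differentiable, with a gradient given by backward induction. A large parameter can thus be optimized by dynamic programming over a small state space.

In this article, we ask how far this approach extends beyond affine dynamics. The question arises in the test case of [6, Sect. 5] itself. There, the battery loses energy, so that its dynamics has a kink at zero power. The function $\Phi$ is stated to be convex in [6, §5.2], but the theorem invoked does not cover this dynamics, and we show that convexity can fail. One might still expect another efficient method to exist, since there is one battery, one scalar control, and one coordinate of the parameter in each stage cost.

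The answer depends on the number
$$\chi=(\lambda-1)\Big(\frac1{\rho_c\rho_d}-1\Big),$$
where $\lambda\ge1$ is the penalty coefficient and $\rho_c,\rho_d$ are the charge and discharge efficiencies. We work with a fixed plant and bounded data written in unary, with autoregression coefficients in $[-1,1]$ (Assumption 1). If $\chi=0$, the method of [6] applies after a change of variable. If $\chi>0$, it applies to a convex approximation and incurs an error $O(\chi T)$. Our main result (Theorem 4.5) is that, if P $\ne$ NP,

> an error $O(\chi^aT^b)$ can be guaranteed in polynomial time if and only if $a\le1\le b$.

The impossibility of $b<1$ already holds for the battery and the penalty coefficient used in [6].

Conversion losses are a known source of nonconvexity. For deterministic scheduling, Haessig [4] studies convex loss models, and Prat, Lusby and Pinson [10] give conditions under which the linear relaxation is exact. Al Taha and Bitar [1] take the stored energy as the decision variable, and obtain a convex problem when the cost is nondecreasing in the charging power. We borrow their change of variable. These works give sufficient conditions for tractability, whereas we seek a lower bound.

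Two kinds of lower bounds are close to ours. Halman et al. [5] show that single-item stochastic inventory control is #P-hard to solve exactly, but admits a fully polynomial approximation scheme. Papadimitriou and Tsitsiklis [9] show that open-loop control of a finite Markov decision process is NP-complete; see [8] for inapproximability. From [9] we take the idea that the distribution of the state can remember open-loop decisions. Our result differs from these in two respects. $(i)$ It concerns errors as large as $T^{0.99}$, for an objective that is easy to evaluate. $(ii)$ We cannot design the transitions: they are those of a given battery, they are monotone in a scalar level, and the operator reacts optimally to what is observed. To our knowledge, no hardness result of this kind was available for a single battery.

We proceed as follows. First, in Sect. 2, we state the problem and evaluate $\Phi$. Second, in Sect. 3, we prove the upper bounds. Third, in Sect. 4, we prove the lower bounds. Finally, in Sect. 5, we give a two-period example in which the regularized value function is neither convex nor differentiable.

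#### Background Notions and Notations

*Numbers.* We write $[\![i,j]\!]=\{i,\dots,j\}$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

*Probability.* Bold letters stand for random variables, all of which take finitely many values.

*Graphs.* For a graph with vertex set $[\![1,n]\!]$ and $x\in\{0,1\}^n$, we let $\operatorname{cut}(x)$ be the number of edges $\{i,j\}$ with $x_i\ne x_j$. Finding a maximum cut is NP-hard [3].

## 2. The Day-Ahead Problem

In §2.1, we recall the model of [6, §5.1] and specify how instances are measured. Then, in §2.2, we show that the value of a given profile is easy to compute.

### 2.1 Problem Formulation

We divide the stored energy by $\rho_c$ times the length of a period, and we absorb constant factors in the prices. A charging power $u$ then changes the battery level by
$$\phi(u)=u-\eta u^-=\min\{u,(1+\eta)u\},\qquad \eta=\frac1{\rho_c\rho_d}-1,$$
and $\chi=(\lambda-1)\eta$. The *plant* consists of a capacity $\bar s>0$, power limits $\underline u<0<\bar u$ and a peak power $\bar q>0$. The upstream problem is
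$$\Phi^*=\min_{p\in\mathcal P_{\rm ad}}\Phi(p),\qquad \mathcal P_{\rm ad}=[0,\bar q]^T,$$
where
$$
\begin{aligned}
\Phi(p)=\min_{\mathbf U}\ &\mathbb E\Big[\sum_{t=0}^{T-1}L_t(\mathbf G_{t+1}-\mathbf U_t,p_t)-c_T\mathbf S_T\Big],\\
&\mathbf S_0=s_0,\quad \mathbf S_{t+1}=\mathbf S_t+\phi(\mathbf U_t)\in[0,\bar s],\\
&\mathbf G_0=0,\quad \mathbf G_{t+1}=\alpha_t\mathbf G_t+\mathbf W_{t+1},\\
&\mathbf U_t\in[\underline u,\bar u],\quad \sigma(\mathbf U_t)\subseteq\sigma(\mathbf W_1,\dots,\mathbf W_t).
\end{aligned}\tag{1}
$$
Here $\mathbf G_{t+1}$ is the power generated during period $t$. The intercept of the autoregression is included in the noise. Delivering $r$ against the commitment $p_t$ costs
$$L_t(r,p_t)=c_t\big(-r+\lambda|r-p_t|\big)=c_t\big(-p_t+\psi(r-p_t)\big),$$
where $\psi(e)=\max\{(\lambda-1)e,-(\lambda+1)e\}$.

For $\mu>0$, the regularized value function $\Phi^\mu$ of [6] is obtained by replacing each $L_t$ with its Moreau envelope in $p$, namely
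$$L_t^\mu(r,p_t)=-c_tr+\mathcal H_t(r-p_t),\qquad \mathcal H_t(e)=\max_{|\zeta|\le\lambda c_t}\big(\zeta e-\tfrac\mu2\zeta^2\big).\tag{2}$$
We set $\Phi^0=\Phi$. It follows from (2) that
$$0\le\Phi-\Phi^\mu\le\frac{\mu\lambda^2}2\sum_{t<T}c_t^2.\tag{3}$$

**Assumption 1 (bounded data).** A rational plant and an integer $R\ge2$ are fixed. An *instance* lists $T$, $\eta$, $\lambda$, $s_0\in[0,\bar s]$, the coefficients $c_t,\alpha_t$ and the laws of the noises. We assume that

1. the noises are independent with finite supports, and $\mathbf G_t\in[0,\bar q]$ almost surely,
2. $0\le\eta\le R-1$, $1\le\lambda\le R$, $0\le c_t\le2$ and $|\alpha_t|\le1$,
3. all listed numbers are fractions with a common denominator $Q$.

The *size* of an instance is $Q$ plus the number of listed numbers. Since $Q$ is counted in unary, NP-hardness below is meant in the strong sense. Constants in $O(\cdot)$ depend only on the plant and on $R$. We also use the constant
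$$K=\big\lceil \bar s/\min\{\bar u,|\underline u|,\bar q\}\big\rceil,$$
so that $K$ periods suffice to fill or empty the battery.

For $s\in[0,\bar s]$, the constraint $0\le s+\phi(u)\le\bar s$ is equivalent to the linear inequalities $s+(1+\eta)u\ge0$ and $s+u\le\bar s$. Hence the regularized problem satisfies every hypothesis of [6, §3.2] except that of affine dynamics.

### 2.2 Evaluation of the Parametric Value Function

**Proposition 2.1.** *Under Assumption 1, for rational $p$ and $\mu\ge0$, one can compute $\Phi^\mu(p)$ within $\varepsilon$ in time polynomial in the size, in $1/\varepsilon$, and in the bit lengths of $p$ and $\mu$.*

*Proof.* We take $v=\phi(u)\in[(1+\eta)\underline u,\bar u]$ as the control. The stage costs are $O(1)$-Lipschitz in $v$ and in the generated power. Let $\tau$ be a mesh of which $s_0$, $\bar s$, $\bar u$ and $(1+\eta)\underline u$ are integer multiples.

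First, we round the levels of any admissible policy down to $\tau\mathbb Z$. This preserves nonanticipativity and all bounds on the levels and on their increments. It changes the cost by $O(T\tau)$.

Second, we round the generated power down to $\tau\mathbb Z$ after each step of its recursion. As $|\alpha_t|\le1$, the error at time $t$ is at most $t\tau$. The cost of every policy changes by $O(T^2\tau)$.

We obtain a finite Markov decision process, which backward induction solves exactly. It suffices to take $1/\tau$ of order $QT^2/\varepsilon$. ∎

**Remark 2.2.** If $p_t$ could be chosen at time $t$, it would be one more scalar control, and the same discretization would solve the whole problem. This covers deterministic instances. The hardness proved below therefore comes from committing before the noise is observed.

## 3. Upper Bounds on the Optimization Error

In §3.1, we apply the approach of [6] to a convex approximation of (1). In §3.2, we show that the constant in front of $T$ can be made arbitrarily small, at a cost exponential in its inverse up to a logarithm.

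### 3.1 A Convex Approximation

Following [1], we use the control $v=\phi(u)$, for which the dynamics is affine. Let $\widetilde\Phi$ be the value of (1) when, for a generated power $g$, the stage cost is replaced by
$$\widetilde L_t=c_t\Big(-p_t+\max\big\{(\lambda-1)(g-v-p_t),\ (\lambda+1)(p_t+\phi^{-1}(v)-g)\big\}\Big).$$

**Theorem 3.1.** *Under Assumption 1, the function $\widetilde\Phi$ is convex and*
$$\Phi\le\widetilde\Phi\le\Phi+2|\underline u|\chi T.\tag{4}$$
*Moreover, for $\varepsilon\in\,]0,1]$, one can compute $p\in\mathcal P_{\rm ad}$ with $\Phi(p)\le\Phi^*+2|\underline u|\chi T+\varepsilon$ in time polynomial in the size and in $1/\varepsilon$.*

*Proof.* First, $\phi^{-1}(v)=\max\{v,v/(1+\eta)\}$ is convex. Thus $\widetilde L_t$ is jointly convex, and $\widetilde\Phi$ is convex as a marginal function. The cost $\widetilde L_t$ differs from $L_t$ only in that $v$ replaces $u$ in the first term of the maximum. Since $0\le u-v\le\eta|\underline u|$, we get (4).

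Second, we regularize the costs $\widetilde L_t$ as in [6], with $\mu=\varepsilon/T$. As a function of $p_t$, the cost $\widetilde L_t$ has one kink and slopes $\pm\lambda c_t$. Hence (3) and the proof of Proposition 2.1 apply to the resulting convex function $\widetilde\Phi^\mu$. Each stage involves its own coordinate of $p$, so $\widetilde\Phi^\mu-\|\cdot\|_2^2/(2\mu)$ is an infimum, over policies, of concave functions. It follows that $\widetilde\Phi^\mu$ is differentiable, and that a difference quotient with step $\tau$ is within $\tau/(2\mu)$ of the corresponding partial derivative.

We can therefore compute $\nabla\widetilde\Phi^\mu$ within $\varepsilon/\sqrt T$ in polynomial time. Both this gradient and the diameter of $\mathcal P_{\rm ad}$ are $O(\sqrt T)$, so the computed vector satisfies the subgradient inequality on $\mathcal P_{\rm ad}$ up to $O(\varepsilon)$. The projected subgradient method with constant step and averaging [2, Chap. 8] then returns an $O(\varepsilon)$-minimizer in $O(T^2/\varepsilon^2)$ iterations. We conclude by (3) and (4), after dividing $\varepsilon$ by a constant. ∎

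### 3.2 Decomposition into Blocks

**Proposition 3.2.** *Under Assumption 1, for $\varepsilon\in\,]0,1]$, one can compute $p\in\mathcal P_{\rm ad}$ with $\Phi(p)\le\Phi^*+\varepsilon T$ in time $(2/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the size.*

*Proof.* We cut the horizon into blocks of $\lceil1/\varepsilon\rceil$ periods, the last one possibly shorter. Let $\Phi'\le\Phi$ be the value obtained when the level may be reset freely between blocks. There are at most $\varepsilon T$ resets.

First, given a policy with resets, we build an admissible policy by moving in each period as close as possible to the level that the given policy reaches. Within a block, the new level moves at full power in one direction until the two levels meet, and they agree afterwards. The controls thus differ during at most $K$ periods per reset. The final cost is bounded, so $\Phi\le\Phi'+O(\varepsilon T)$.

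Second, as the generated power is uncontrolled, $\Phi'$ is a sum of one function per block, each depending only on the commitments of its block. Each function is $2R$-Lipschitz in every coordinate. It is evaluated as in Proposition 2.1, after a forward computation of the law of the rounded generated power. Exhaustive search in each block, on a grid of mesh $\varepsilon$, minimizes $\Phi'$ within $O(\varepsilon T)$. We conclude by dividing $\varepsilon$ by a constant. ∎

## 4. Lower Bounds on the Optimization Error

The construction rests on the identity
$$\phi(w-y)-\phi(-y)=w+\eta\min\{y,w\},\qquad\forall w,y\ge0.\tag{5}$$
A production spike of size $w$, occurring during a scheduled discharge $y$, shifts the level by an amount that depends on $y$ when $\eta>0$. The battery keeps this shift until a later spike makes it overflow. By choosing sizes that add up to the available room, we make any two commitments interact.

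We take four steps.

- First, in §4.1, we solve the downstream problem when spikes are rare.
- Second, in §4.2, we associate spikes with a graph.
- Third, in §4.3, we choose prices that force the commitments to encode a cut.
- Lastly, in §4.4, we deduce the lower bounds.

### 4.1 The Downstream Problem with Rare Spikes

**Assumption 2 (rare spikes).** We assume that

1. $c_T=0$, and $3/4\le c_t\le5/4$ for $t<T$,
2. for even $t$, $\alpha_t=0$ and $\mathbf W_t=0$, with the convention $\mathbf W_0=0$,
3. for odd $t$, $\alpha_t=1$ and $0\le\mathbf W_t\le\min\{\bar u,\bar q\}$,
4. $\bar\pi:=\sum_t\mathbb P(\mathbf W_t>0)\le1/(10R^2)$.

Under this assumption, $\mathbf G_{t+1}=\mathbf W_t+\mathbf W_{t+1}$, and the first term is known when $\mathbf U_t$ is chosen. We call $h=\bar s-s$ the *headroom*. The constraint $s+\phi(u)\le\bar s$ reads $u\le h$.

For $p\ge0$ and noise values $w_t$, the *tracking rule* is $u_t=\min\{w_t-p_t,h_t\}$. We define it regardless of the other constraints. Its *spill* $o_t$ and its headroom satisfy
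$$o_t=(w_t-p_t-h_t)^+,\qquad h_{t+1}=\big(h_t-\phi(w_t-p_t)\big)^+=h_t-\phi(w_t-p_t)+o_t.\tag{6}$$
Let $\Sigma(p)$ be the expectation of $\sum_tc_to_t$ when $h_0=0$, and let
$$F(p)=\sum_{t<T}(1-c_t)p_t+(\lambda-1)\Sigma(p).$$

**Lemma 4.1.** *Under Assumptions 1 and 2, there is a constant $C_1$, independent of $p$ and $s_0$, such that $\Phi(p)\ge C_1+F(p)$ for all $p\ge0$. Equality holds if $s_0=\bar s$, $\max_tp_t\le|\underline u|$ and $(1+\eta)\sum_tp_t=\bar s$.*

*Proof.* We consider an admissible policy and set $\mathbf D_t=\mathbf W_t-\mathbf U_t-p_t$. For a real number $e$, we have
$$\mathbb E\,\psi(e+\mathbf W_{t+1})\ge(\lambda-1)\big(\mathbb E\mathbf W_{t+1}+e^+\big)+2(1-2\bar\pi)e^-,$$
with equality if $e\ge0$. For $e<0$, this follows from $\psi(e)=(\lambda+1)e^-$ on the event $\{\mathbf W_{t+1}=0\}$, and from $\psi(e+w)\ge(\lambda-1)(w-e^-)$ elsewhere. By independence, the cost of the policy is at least
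$$C_0-\sum_tc_tp_t+(\lambda-1)\,\mathbb E\sum_tc_t\mathbf D_t^++2(1-2\bar\pi)\,\mathbb E\sum_tc_t\mathbf D_t^-,\tag{7}$$
where $C_0=(\lambda-1)\sum_tc_t\mathbb E\mathbf W_{t+1}$.

• First, we bound the last term of (7). Consider the scenario without spikes, whose probability is at least $1-\bar\pi$. There, $\mathbf D_t^-\ge\mathbf U_t+p_t$ and $0\le\mathbf S_T\le s_0+(1+\eta)\sum_t\mathbf U_t$. Since $2(1-2\bar\pi)(1-\bar\pi)\frac34\ge1$, the last term is at least $\sum_tp_t-s_0/(1+\eta)$.

• Second, we bound the term in $\mathbf D_t^+$. Let $V_t(h)$ be the expectation of $\sum_{k\ge t}c_ko_k$ under the tracking rule started from $h_t=h\ge0$. Compare two initial headrooms in the same scenario. By (6), the larger one remains larger and spills no more, and their gap decreases in each period by the difference of the spills. Nothing is spilled without a spike. Hence $V_t$ is nonincreasing and $\frac54\bar\pi$-Lipschitz.

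We claim that $u^*=\min\{w-p_t,h\}$ minimizes
$$c_t(w-p_t-u)^++V_{t+1}\big(h-\phi(u)\big)\quad\text{over }u\le h.$$
A control $u>u^*$ is possible only if $u^*=w-p_t$. It leaves the first term at zero and does not decrease the second. A control $u<u^*$ increases the first term by at least $\frac34(u^*-u)$, and decreases the second by at most $\frac54\bar\pi R(u^*-u)$, which is smaller. This proves the claim. Backward induction gives
$$\mathbb E\sum_tc_t\mathbf D_t^+\ge V_0(\bar s-s_0)\ge\Sigma(p)-\tfrac54\bar\pi(\bar s-s_0).$$

• Third, we insert both bounds in (7). As $\frac54\bar\pi(\lambda-1)\le1/(1+\eta)$, we obtain the announced inequality with $C_1=C_0-\bar s/(1+\eta)$.

Under the conditions for equality, the tracking rule satisfies $-p_t\le u_t\le w_t$ and $0\le h_t\le(1+\eta)\sum_{k<t}p_k\le\bar s$, so it is admissible. It has $\mathbf D_t=o_t\ge0$. Its cost therefore equals (7), which equals $C_1+F(p)$. ∎

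We also need the spills in closed form. Let $h_0=0$, $O_t=\sum_{k\le t}o_k$ and $H_t(p)=(1+\eta)\sum_{k\le t}p_k$. By (6), $O_t$ is the larger of $O_{t-1}$ and $\sum_{k\le t}\phi(w_k-p_k)$, as in Lindley's recursion [7]. With (5), we get
$$O_t=\max_{l\le t}\Big(\sum_{k\le l}\big(w_k+\eta\min\{p_k,w_k\}\big)-H_l(p)\Big)^+.\tag{8}$$
Since $p\ge0$, only the dates $l$ of spikes matter in this maximum.

### 4.2 Spikes Associated with a Graph

We fix $\eta>0$, $\lambda>1$, and a graph with vertex set $[\![1,n]\!]$ whose edges are numbered from $1$ to $m\ge1$. We set
$$M=2R(n+2),\qquad \bar H_i=(1+\eta)(3Mm+2i),\qquad t_i=4i-3,\qquad i\in[\![1,n]\!].$$
For now, we suppose that $\bar s$, $\bar u$, $|\underline u|$ and $\bar q$ are all at least $R(3Mm+2n)\ge\bar H_n$. A change of units will remove this restriction.

We take $T=4n+K$, $s_0=\bar s$, $c_T=0$, and $\alpha_t$ as in Assumption 2. Vertex $i$ uses the four periods from $t_i-1$ to $t_i+2$. We call the last two of them *idle*. For $p\ge0$, we write
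$$y_i=p_{t_i},\qquad z_i=H_{t_i}(p)-\bar H_i,\qquad I=\sum_{t\text{ idle}}p_t.$$
By (8), in any scenario whose spikes occur at dates of the form $t_i$ or $t_i+2$, each $O_t$ is $1$-Lipschitz for the pseudodistance
$$d(p,p')=\sum_i\big(|z_i-z_i'|+\eta|y_i-y_i'|\big)+2R\sum_{t\text{ idle}}|p_t-p_t'|.$$
From now on, Lipschitz constants refer to $d$.

With $x\in\{0,1\}^n$, we associate the profile $p^x$ that commits

- $2-2x_i$ in period $t_i-1$, plus $3Mm$ if $i=1$,
- $2x_i$ in period $t_i$,
- $0$ in idle periods,
- $(\bar s-\bar H_n)/((1+\eta)K)$ in each of the last $K$ periods.

This profile has $y_i=2x_i$, $z_i=0$ and $I=0$. It belongs to $\mathcal P_{\rm ad}$ and meets the conditions for equality in Lemma 4.1.

We introduce the integers
$$N=2m+1,\quad A_1=N^2+1,\quad A_2=(2n+3)A_1,\quad A_3=2R\big(A_1+n(A_1+A_2)\big),\quad \Lambda=2RA_3,$$
and we set $\delta=1/(80\Lambda^4)$. None of these numbers depends on $\eta$ or $\lambda$. The possible spikes are the following.

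| Spike | Date | Size | Probability |
|---|---|---|---|
| *write* $k$, for edge $k=\{i<j\}$ | $t_i$ | $Mk$ | $\delta$ |
| *read* $k$, for edge $k=\{i<j\}$ | $t_j$ | $\bar H_j-Mk-2\eta$ | $\delta$ |
| *fill* | $t_n+2$ | $\bar H_n$ | $\delta$ |
| *unit* $i$, for vertex $i$ | $t_i$ | $1$ | $2A_1\delta$ |
| *cap* $i$, for vertex $i$ | $t_i$ | $\bar H_i-2\eta$ | $2A_1\delta^2$ |
| *anchor* $i$, for vertex $i$ | $t_i+2$ | $\bar H_i$ | $2A_2\delta^2$ |

Spikes with the same date are mutually exclusive, and distinct dates are independent. The noise $\mathbf W_t$ is the size of the spike that occurs at date $t$, or $0$ if there is none. The coefficients of $\delta$ and $\delta^2$ in the table add up to at most $\Lambda$, so that $\bar\pi\le\Lambda\delta\le1/(10R^2)$.

A *scenario* $\sigma$ is a set of spikes with distinct dates. We denote by $O_\sigma(p)$ its total spill and by $\pi_\sigma$ the product of the probabilities of its spikes. Its *order* is the sum of the exponents of $\delta$ listed for these spikes.

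At $p^x$, a write, read, fill or unit spike occurring alone spills nothing, by (8). Thus scenarios of order $1$ do not contribute at $p^x$, and the leading term is
$$\Psi(p)=\delta^{-2}\sum_{\sigma\text{ of order }2}\pi_\sigma O_\sigma(p)=\Psi_0(p)+\Psi_1(p)+\Psi_2(p).$$
Here $\Psi_0$ gathers the pairs formed among the $N$ write, read and fill spikes. Next,
$$\Psi_1=\sum_i\big(2A_1O_{\{\text{unit }i,\ \text{fill}\}}+2A_1O_{\{\text{cap }i\}}+2A_2O_{\{\text{anchor }i\}}\big).$$
Lastly, $\Psi_2\ge0$ gathers the pairs made of a unit spike and a unit, write or read spike.

**Lemma 4.2.** *For all $x\in\{0,1\}^n$, we have $\Psi_2(p^x)=0$ and*
$$\Psi_0(p^x)=C_2+\eta\sum_i\ell_iy_i-\eta\operatorname{cut}(x),$$
*where $C_2$ does not depend on $x$, and where the numbers $\ell_i\in\frac12\mathbb Z\cap[0,N^2/2]$ are computable from the graph in polynomial time.*

*Proof.* Consider one of the pairs in $\Psi_0$ or $\Psi_2$, with sizes $w$ and $w'$. Let $j'$ be the vertex whose periods contain the later spike, and set $\beta=w+w'-\bar H_{j'}$. The earlier spike spills nothing at $p^x$. By (8), the total spill is therefore the positive part of $\beta$ plus the two terms $\eta\min\{p_k,w_k\}$. Such a term equals $2\eta x_i$ for a write or read spike at vertex $i$, since these sizes are at least $2$. It vanishes for the fill spike, and it is at most $\eta$ for a unit spike.

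First, we treat $\Psi_2$. A unit spike shifts the level by at most $1+\eta\le M$. The other spike shifts it by at most $\bar H_{j'}-M$. Hence nothing is spilled.

Second, we treat $\Psi_0$. The spill vanishes for all $x$ if $\beta\le-4\eta$, and it is affine in $x$ if $\beta\ge0$. We regard the fill spike as a read spike of index $0$ at vertex $n$, whose size lacks the term $-2\eta$. There are four cases.

- For two write spikes, $\beta\le2Mm-3Mm\le-4\eta$.
- For two read spikes, $\beta\ge3Mm-2Mm-4\eta\ge0$.
- For write $k$ and read $l\ne k$, the latter at vertex $j\le j'$, we have $\beta=M(k-l)-e$ with $0\le e\le2\eta+\bar H_{j'}-\bar H_j\le M$. Thus $\beta\ge0$ if $k>l$, and $\beta\le-M\le-4\eta$ if $k<l$.
- For write $k$ and read $k$, where $k=\{i<j\}$, we have $\beta=-2\eta$. The spill is
$$2\eta(x_i+x_j-1)^+=\tfrac\eta2(y_i+y_j)-\eta\,\mathbf 1_{x_i\ne x_j}.$$

There are at most $N^2/2$ pairs, and each adds $0$, $1/2$ or $1$ to $\ell_i$. Summing over the pairs gives the result. ∎

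### 4.3 Choice of the Prices

It remains to cancel the linear terms and to exclude profiles other than the $p^x$. We use the classical device of a concave penalty to enforce binary values [11]. Here, the concavity is supplied by (5).

We define the affine function
$$\gamma(p)=A_2\sum_iz_i-\eta\sum_i(\ell_i+A_1)y_i+A_3I.$$
Denoting by $\gamma_t$ the coefficient of $p_t$ in $\gamma$, we choose the prices
$$c_t=1-(\lambda-1)\delta^2\gamma_t,\qquad t\in[\![0,T-1]\!].$$
As $|\gamma_t|\le2A_3$, we have $|c_t-1|\le\Lambda\delta^2\le1/4$. Thus Assumption 2 holds, and
$$F=(\lambda-1)\big(\delta^2(\gamma-\gamma(0))+\Sigma\big).\tag{9}$$
For $p\ge0$, we define its *rounding* $x(p)\in\{0,1\}^n$ by $x_i(p)=1$ if and only if $y_i>1$.

**Lemma 4.3.** *For all $p\ge0$ and all $x\in\{0,1\}^n$, we have*
$$F(p)\ge F\big(p^{x(p)}\big),\qquad \big|F(p^x)-F(p^0)+\chi\delta^2\operatorname{cut}(x)\big|\le\frac{\chi\delta^2}{10}.$$

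*Proof.* We write $\hat p=p^{x(p)}$, $Z=\sum_i|z_i|$ and $\Omega=\sum_i\operatorname{dist}(y_i,\{0,2\})$. Then $d(p,\hat p)=Z+\eta\Omega+2RI$.

• First, we bound $\Psi_1$ from below. Formula (8) gives
$$
\begin{aligned}
O_{\{\text{unit }i,\ \text{fill}\}}&\ge1+\eta\min\{y_i,1\}-Z-RI,\\
O_{\{\text{cap }i\}}&\ge\eta(y_i-2)^+-|z_i|,\\
O_{\{\text{anchor }i\}}&\ge z_i^--RI,
\end{aligned}
$$
with equality at every $p^x$. To check the second line, note that the spill is $(\eta(y_i-2)-z_i)^+$ when $y_i\le\bar H_i-2\eta$. Otherwise, $z_i\ge(1+\eta)y_i-\bar H_i\ge\eta(y_i-2)$, and the right-hand side is nonpositive.

We now use the identities $2z^-+z=|z|$ and
$$2\min\{y,1\}+2(y-2)^+-y=\operatorname{dist}(y,\{0,2\}),\qquad\forall y\ge0.$$
They yield
$$
\begin{aligned}
\gamma+\Psi_1+\eta\sum_i\ell_iy_i&\ge2nA_1+A_1\eta\Omega+\big(A_2-2(n+1)A_1\big)Z+\big(A_3-2nR(A_1+A_2)\big)I\\
&=2nA_1+A_1\,d(p,\hat p),
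\end{aligned}
$$
again with equality at every $p^x$. The function $\Psi_0-\eta\sum_i\ell_iy_i$ is $N^2$-Lipschitz, and $A_1=N^2+1$. With Lemma 4.2 and $\Psi_2\ge0$, we deduce that
$$
\begin{aligned}
(\gamma+\Psi)(p)&\ge(\gamma+\Psi)(\hat p)+d(p,\hat p),\\
(\gamma+\Psi)(p^x)&=C_2+2nA_1-\eta\operatorname{cut}(x).
\end{aligned}\tag{10}
$$

• Second, we compare $\Sigma$ with $\delta^2\Psi$. Let $\Gamma_\sigma=\sum_tc_to_t$ in scenario $\sigma$, so that $\Sigma=\sum_\sigma\mathbb P(\sigma)\Gamma_\sigma$. Each $o_t=O_t-O_{t-1}$ is $2$-Lipschitz, and only $2n$ dates can carry a spill. Hence $\Gamma_\sigma-O_\sigma$ has Lipschitz constant at most $4n\Lambda\delta^2\le\Lambda\delta$, and $\Gamma_\sigma$ is $2$-Lipschitz.

We write $\Sigma=\Sigma_1+\delta^2\Psi+\mathcal E$. The term $\Sigma_1\ge0$ is the contribution of the scenarios of order $1$, and it vanishes at every $p^x$. The remainder is
$$\mathcal E=\sum_{\text{order }2}\Big(\mathbb P(\sigma)(\Gamma_\sigma-O_\sigma)+(\mathbb P(\sigma)-\pi_\sigma)O_\sigma\Big)+\sum_{\text{order}\,\ge3}\mathbb P(\sigma)\Gamma_\sigma.$$
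By independence, $(1-\Lambda\delta)\pi_\sigma\le\mathbb P(\sigma)\le\pi_\sigma$. The $\pi_\sigma$ of order $2$ add up to at most $\Lambda^2\delta^2$. A scenario of order at least $3$ contains three spikes, or else two spikes one of which is a cap or an anchor. Such scenarios have total probability at most $(\Lambda\delta)^3/6+\Lambda^2\delta^3\le\Lambda^3\delta^3$. It follows that $\mathcal E$ has Lipschitz constant at most
$$4\Lambda^3\delta^3\le\frac{\delta^2}{20n}.$$

• Third, we conclude. By (9) and (10),
$$F(p)-F(\hat p)\ge(\lambda-1)\delta^2\Big(1-\frac1{20n}\Big)d(p,\hat p)\ge0.$$
Moreover, $d(p^x,p^0)\le2n\eta$, so that $|\mathcal E(p^x)-\mathcal E(p^0)|\le\eta\delta^2/10$. Together with (9) and (10), this gives the second assertion. ∎

The remainder in Lemma 4.3 is proportional to $\chi$, although $\delta$ does not depend on $\chi$. This is what identifies the exponent of $\chi$ below.

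### 4.4 Hardness of Approximation

We return to an arbitrary fixed plant, and we repeat the construction over time.

**Theorem 4.4.** *Fix a rational plant and $R\ge2$. For every graph with $n$ vertices and at least one edge, there is an integer $P$, bounded by a polynomial in $n$, with the following property. Let $\eta\in\,]0,R-1]$ and $\lambda\in\,]1,R]$ be rational, let $J\ge1$ be an integer, and set $\theta=\chi/P$. Then there exist*

- *an instance of horizon $T=J(4n+2K)$ satisfying Assumption 1,*
- *profiles $p^X\in\mathcal P_{\rm ad}$, indexed by lists $X=(x^1,\dots,x^J)$ of vectors of $\{0,1\}^n$,*
- *a rounding map $p\mapsto X(p)$, given by coordinate thresholds and equal to $X$ near $p^X$,*
- *a function $f:\{0,1\}^n\to\mathbb R$,*

*such that, for all $p\in\mathcal P_{\rm ad}$, all $X$ and all $x$,*
$$\Phi(p)\ge\Phi\big(p^{X(p)}\big),\qquad \Phi(p^X)=\sum_{j=1}^Jf(x^j),\qquad |f(x)-f(0)+\theta\operatorname{cut}(x)|\le\frac\theta{10}.\tag{11}$$
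*The size of the instance and the time needed to build it are polynomial in $n$, $J$ and the denominators of $\eta$ and $\lambda$.*

*Proof.* First, multiplying the plant, $s_0$, the noises and $p$ by $\nu>0$ multiplies $\Phi$ by $\nu$, and leaves $K$ unchanged. We choose an integer $\nu$, polynomial in $n$, for which the enlarged plant meets the requirement of §4.2. We carry out the construction for this plant, and divide all levels and powers by $\nu$. We set $P=\nu/\delta^2$ and $f(x)=(C_1+F(p^x))/\nu$. Lemmas 4.1 and 4.3 give (11) for one copy of the construction, and the lower bound holds for every initial level.

Second, we concatenate $J$ independent copies. Each is followed by $K$ periods with zero price and zero generation, and the final price is zero. The profile $p^X$ follows $p^{x^j}/\nu$ in copy $j$ and is zero elsewhere. The map $X(\cdot)$ rounds each copy separately.

Conditionally on the past, any policy starts copy $j$ from some level in $[0,\bar s]$. Its expected cost there is at least $f(x^j)$, where $x^j$ is the $j$-th entry of $X(p)$. At $p^X$, all these bounds are attained by the tracking rule, since the battery can be refilled at no cost between copies. This proves (11).

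Lastly, if $Q_1$ is a common denominator of $\eta$, $\lambda$ and $\bar s$, then $2\nu Q_1^2/\delta^2$ is a common denominator of the data. ∎

We can now state our main result. The *error* of an algorithm that returns $p\in\mathcal P_{\rm ad}$ is $\Phi(p)-\Phi^*$.

**Theorem 4.5.** *Suppose that $\mathrm P\ne\mathrm{NP}$. Fix a rational plant and $R\ge2$, and consider instances satisfying Assumption 1 with $\chi>0$.*

1. *For real numbers $a$ and $b$, there exist a constant $C$ and a polynomial-time algorithm with error at most $C\chi^aT^b$ on all these instances if and only if $a\le1\le b$.*
2. *For any fixed $\eta>0$, $\lambda>1$, $b<1$ and $C$, no polynomial-time algorithm has error at most $CT^b$.*
3. *For any fixed $\eta>0$, $\lambda>1$ and $\mu>0$, no algorithm minimizes $\Phi^\mu$ over $\mathcal P_{\rm ad}$ within $\varepsilon$ in time polynomial in the size and in $1/\varepsilon$.*

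*Proof.* Consider the instance of Theorem 4.4, and let $x^*$ be a maximum cut. By (11), any $x$ that is not a maximum cut satisfies $f(x)\ge f(x^*)+4\theta/5$. Therefore,
$$\Phi(p)-\Phi^*<\frac{4J\chi}{5P}\quad\Longrightarrow\quad\text{one entry of }X(p)\text{ is a maximum cut}.\tag{12}$$
We find such an entry by comparing the $J$ cuts.

• We start with claim 2, where we may suppose that $b\ge0$. We choose $J$, polynomial in $n$, such that $J^{1-b}>2CP(4n+2K)/\chi$. Then $CT^b<4J\chi/(5P)$. By (12), the algorithm would find a maximum cut in polynomial time.

• We turn to claim 1. If $a\le1\le b$, we apply Theorem 3.1 with $\varepsilon=Q^{-2}\le\chi$. The error is $O(\chi T)$, which is at most a constant times $\chi^aT^b$ because $\chi\le R^2$. The case $b<1$ is excluded by claim 2.

If $a>1$, we take $J=1$, $\lambda=2$ and $\eta=1/k$, where the integer $k$ satisfies $k^{a-1}>2CP(4n+2K)^b$. As $P$ does not depend on $\eta$, we can choose $k$ polynomial in $n$. Then $C\chi^aT^b<4\chi/(5P)$, and (12) applies again.

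• For claim 3, we take $J=1$ and divide all prices by an integer $k$. This divides $\Phi$ by $k$, whereas the bound (3) becomes at most $2\mu R^2T/k^2$. For some $k$ polynomial in $n$, this bound is at most $\theta/(4k)$. A minimizer of the new regularized function within $\varepsilon=\theta/(4k)$ then has error at most $\theta/2$ for the original prices, and (12) applies. ∎

The same construction shows, without any complexity hypothesis, that (4) is optimal up to a constant factor.

**Corollary 4.6.** *Fix a rational plant and $R\ge2$. There is $c>0$ such that, for all rational $\eta\in\,]0,R-1]$ and $\lambda\in\,]1,R]$, and every positive multiple $T$ of $8+2K$, some instance satisfying Assumption 1 has both of the following properties.*

1. *Every convex function is at uniform distance at least $c\chi T$ from $\Phi$ on $\mathcal P_{\rm ad}$.*
2. *The function $\Phi$ has a local minimizer on $\mathcal P_{\rm ad}$ whose error is at least $c\chi T$.*

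*Proof.* We apply Theorem 4.4 to the graph with two vertices and one edge, so that $J\theta$ is a constant multiple of $\chi T$. Let $p^{00}$, $p^{10}$ and $p^{01}$ be the profiles that use the indicated vector in every copy. By (11), $p^{00}$ is a local minimizer, and its value exceeds those of $p^{10}$ and $p^{01}$ by at least $9J\theta/10$. This proves claim 2.

In the units of §4.2, the midpoint of $p^{10}$ and $p^{01}$ has $y_1=y_2=1$ in every copy. It is thus rounded to $p^{00}$, and its value is at least $\Phi(p^{00})$. The midpoint convexity inequality fails by at least $9J\theta/10$, so no convex function is closer to $\Phi$ than $9J\theta/20$. ∎

## 5. An Example with Two Periods

The instances of Sect. 4 use tailored noise laws. However, convexity and differentiability already fail without noise. We take the plant and the penalty coefficient of [6, Appendix A.1], which read, in our units,
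$$\bar u=-\underline u=\bar q=1,\qquad \bar s=\frac{40}{19},\qquad \eta=\frac{39}{361},\qquad\lambda=2.$$
We set $T=2$, $s_0=\bar s-1/2$, $\mathbf G_1=1/2$ and $\mathbf G_2=1$. The prices $c_0=0.6$ and $c_1=0.4$ are proportional to the peak and off-peak tariffs of [6]. The final price $c_2\ge0$ is arbitrary.

**Proposition 5.1.** *For this instance and $0\le\mu\le0.1$, there is a constant $C_\mu$ such that*
$$\Phi^\mu\big(\tfrac12+\xi,0\big)=C_\mu+\min_{\zeta\in\{1,\,1+0.4\eta\}}\big(-\zeta\xi-\tfrac\mu2\zeta^2\big),\qquad\forall\xi\in\big[-\tfrac18,\tfrac18\big].$$
*Hence $\Phi^\mu$ is not convex, and it is not differentiable at $\xi=-\mu(1+0.2\eta)$.*

*Proof.* Let $u$ be the first control. The second control is at most $\frac12-\phi(u)$, so the second delivery is at least $\frac12+\phi(u)$. Taking $\zeta=0.8$ in (2), we see that the second stage cost and the final cost add up to at least
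$$0.4\big(\tfrac12+\phi(u)\big)-0.32\mu-c_2\bar s.$$
If $|u|\le1/4$, filling the battery is admissible and attains this bound, because the delivery then exceeds $0.8\mu$.

Up to a constant, it remains to minimize
$$0.6u+0.4\phi(u)+\mathcal H_0(u+\xi)=\min_{\zeta\in\{1,\,1+0.4\eta\}}\big(\zeta u+\mathcal H_0(u+\xi)\big).$$
Both values of $\zeta$ are below $\lambda c_0=1.2$. By (2), the minimum over $u\in\mathbb R$ for a given $\zeta$ equals $-\zeta\xi-\mu\zeta^2/2$, and it is attained at $u=-\xi-\mu\zeta$. This control satisfies $|u|\le1/4$, so the lower bound is attained. ∎

At the kink, and for $\mu>0$, two first controls are optimal. They give different values in the gradient recursion of [6].

## 6. Conclusion

We have measured how far the approach of [6] extends to the lossy battery of its own test case. Under Assumption 1, and for $\chi>0$, applying it to a convex approximation gives an error $O(\chi T)$. In the worst case, no convex function approximates $\Phi$ better, up to a constant factor. Unless P = NP, no polynomial-time algorithm improves either exponent, although each profile is easy to evaluate.

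The theorems of [6], which assume affine dynamics, are not affected. Our hard instances use rare spikes, time-dependent prices and a zero final price, so they do not assess the profiles computed in [6] from solar data. We leave open whether the problem remains hard when the noise has a fixed stationary law.
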